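# Q-learning with Uniformly Bounded Mean-Square Error: An Exact Criterion and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Devraj and Meyn showed that the asymptotic covariance of relative Q-learning stays bounded as the discount factor $\gamma$ tends to one. They conjectured a matching finite-$n$ result: mean-square error $O(1/n)$, uniformly over $\gamma<1$. We determine when this is true, and what is possible when it is not.

To each finite communicating Markov decision process we attach an index $k\in\{0,1,\dots,\infty\}$, determined by how fast its action gaps vanish as $\gamma\uparrow1$. If $k=\infty$, as happens for almost every cost function, the unmodified algorithm with a large enough gain satisfies the conjectured bound. No uniqueness, unichain or contraction assumption is needed. If $k<\infty$ and the noise is nondegenerate, the bound fails. The best rate that any algorithm can achieve uniformly in $\gamma$ is then exactly $n^{-k/(k+1)}$, in the local minimax sense. One model-free algorithm attains this rate for every $k$, from a single trajectory and without tuning. Every finite $k$ occurs in models that satisfy all the assumptions of Devraj and Meyn.

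## 1 Introduction

Q-learning estimates the optimal Q-function $Q^*$ of a discounted Markov decision process (MDP) from observed transitions. Its usual error bounds grow as a power of $1/(1-\gamma)$. Devraj and Meyn [1] traced this growth to an additive constant in $Q^*$ that has no effect on the policy. Their *relative Q-learning* algorithm, a discounted counterpart of the method of [2], estimates a bounded translate $H^*$ of $Q^*$ instead.

Their main result [1, Thm. 4.6 and Prop. 5.1] assumes that the optimal policy is unique and unichain. It bounds the asymptotic covariance of the estimates $H^n$ by a multiple of $(1-\gamma\rho^*)^{-2}$, where $\rho^*<1$ is determined by the spectrum of the optimal transition matrix. Here $n\to\infty$ with $\gamma$ fixed, so the result does not say how long one must wait as $\gamma\uparrow1$. They conjectured a finite-$n$ bound with the same uniformity. For a given model, this means

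$$
\mathsf E\big[\|H^n-H^*\|^2\big]\le \frac Cn\qquad\text{for all } n\ge1 \text{ and all }\gamma<1. \tag{1}
$$

This paper answers the following question:

> *How fast can the Q-function be learned, up to a constant, uniformly in the discount factor?*

The answer depends on a single index $k$ of the MDP, defined in Section 2.2.

(i) **An exact criterion** (Theorem 3.1). Relative Q-learning satisfies (1) for all large gains if $k=\infty$. With nondegenerate noise, $k=\infty$ is also necessary.

(ii) **The optimal rate** (Theorems 4.1 and 4.2). For every model, a variance-reduced version of the algorithm satisfies, in the span seminorm,

$$
\sup_{\gamma<1}\ \mathsf E\big[\|\widehat H^n-Q^*\|_S^2\big]\le C\,n^{-k/(k+1)}. \tag{2}
$$

With nondegenerate noise, a local minimax lower bound matches (2) up to a constant.

(iii) **A finite-$n$ form of the covariance bound** (Theorem 4.1). Under the assumptions of [1], the same algorithm has mean-square error at most a multiple of $(1-\gamma\rho^*)^{-2}/n$, plus an explicit term of order $n^{-2}$. It does not need to know $\rho^*$.

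The conjecture therefore holds for almost every cost function when the gain is large enough. It is false in general, even when $\rho^*=0$ for every $\gamma$ (Section 5).

### 1.1 Finite-$n$ bounds

Bounds uniform in $\gamma$ are available when the Bellman operator is a seminorm contraction, as remarked in [3]. An asynchronous analysis under span contraction is in [4]. For the average-cost problem, the relative Q-function can be estimated at the parametric rate, up to logarithms, under a reachability condition [5] or when every policy is unichain [6, 7]. Unichain models have $k=\infty$. The bounds of [6, 7] have better dependence on the model parameters than ours, which we have not optimized.

The closest work concerns weakly communicating models at $\gamma=1$. Kar et al. [8] and Zurek and Chen [7] prove that the distance to the *set* of solutions of the optimality equation is at most a constant times the Bellman error. In [8] this gives an $O(1/n)$ mean-square Bellman error for synchronous RVI Q-learning; see also [9]. One might expect this linear error bound to extend uniformly to $\gamma<1$. Theorem 2.2 shows that the correct uniform bound is Hölder, with exponent exactly $k/(k+1)$.

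Bellman error of order $n^{-1/2}$, up to logarithms, is obtained with a simulator in [10], and [11] treats a single trajectory. Local minimax bounds at a fixed discount factor appear in [12]. Uniform stability of relative TD-learning is studied in [13]. The obstruction that ties between policies pose to certifying Blackwell optimality is studied in [14]. To our knowledge, neither the criterion in (i) nor the exponents in (2) have appeared before.

### 1.2 Sources of the techniques

The index uses the sensitive-discount hierarchy of Blackwell and Veinott [15, 16]. Its lowest level reflects the non-uniqueness of solutions to the average-cost optimality equation [17]. Deriving minimax rates from a modulus of continuity follows Donoho and Liu [18].

The algorithm in Section 4 combines recursive variance reduction [19, 20, 10], geometrically growing epochs [21], and an increasing discount factor [22]. The trace argument in Lemma 2.3 is Seneta's [23]. Combining an error bound with [24] to obtain exponential stability is done in [7], and a related block-by-block analysis is used in [8].

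**Organization:** Section 2 defines the index and relates Bellman error to estimation error. Section 3 treats relative Q-learning, and Section 4 gives the optimal rate. Examples are in Section 5 and conclusions in Section 6. The longer proofs are in the Appendix.

## 2 Markov Decision Processes Formulation

The state space $\mathsf X$ and action space $\mathsf U$ are finite, with $\ell=|\mathsf X|\ge2$ and $d=|\mathsf X||\mathsf U|$. The cost $c$ takes values in $[0,1]$. The controlled transition matrix is $P_u(x,y)$, also written $P(i,y)$ for a pair $i=(x,u)$. The discount factor is $\gamma\in[0,1)$, and $\beta:=1-\gamma$.

The data are the first $n$ transitions of one trajectory $Z_t=(X_t,U_t)$. The following assumption is in force throughout.

**(Q1)** The input is generated by a fixed randomized stationary policy, under which $\{Z_t\}$ is irreducible on $\mathsf X\times\mathsf U$. Its invariant pmf is $\varpi$.

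Let $\tau$ be the largest expected time, over initial pairs, to observe a transition from every pair. Put $S:=1+\tau$.

We write $\|\cdot\|$ for the maximum norm, $\|H\|_S=\max H-\min H$ for the span seminorm, and $\|Y\|_{L^p}=(\mathsf E\|Y\|^p)^{1/p}$. The letter $C$ denotes a finite constant that may change from line to line. It may depend on the model, the training policy and the design of the algorithm, but **never on $n$ or $\gamma$**.

### 2.1 Q-function and the Bellman Error

Let $\underline H(x)=\min_uH(x,u)$ and $TH=c+\gamma P\underline H$. Then $Q^*$ is the fixed point of $T$, and $V^*=\underline Q^*$. Define the *Bellman error* and the *action gaps* by

$$
r_\gamma(H)=\|TH-H\|_S,\qquad \Delta(x,u)=Q^*(x,u)-V^*(x)\ge0 .
$$

The entries of $\underline H-\underline H'$ lie between $\min(H-H')$ and $\max(H-H')$. Hence $T$ is a $\gamma$-contraction for both $\|\cdot\|$ and $\|\cdot\|_S$, and

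$$
\tfrac12r_\gamma(H)\le\|H-Q^*\|_S\le r_\gamma(H)/\beta. \tag{3}
$$

**Lemma 2.1.** For every $H$ we have $\|H\|_S\le S(1+r_\gamma(H))$. In particular, $\|Q^*\|_S\le S$.

*Proof.* Starting at $x$, follow the training policy until $y$ is reached, and then act optimally. This shows that $V^*(x)\le\tau+V^*(y)$, so $\|Q^*\|_S\le S$. Any $H$ is the optimal Q-function for the cost $c-(TH-H)$, whose span is at most $1+r_\gamma(H)$. Shifting and rescaling this cost gives the claim. ∎

Two assumptions from [1] are used in some statements. Both refer to a given $\gamma$.

**(Q2)** The optimal policy $\phi^*$ is unique.

**(Q3)** The transition matrix $P^*$ of the state-action process under $\phi^*$ is unichain.

When they hold, let $1=\lambda_1,\lambda_2,\dots,\lambda_d$ be the eigenvalues of $P^*$, and put

$$
\rho^*=\max_{i\ge2}\operatorname{Re}\lambda_i,\qquad \kappa=\frac d{1-\gamma\rho^*},\qquad \Delta_{\min}=\min\big(\{1\}\cup\{\Delta(x,u):u\ne\phi^*(x)\}\big).
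$$

Lower bounds require some noise. Let $\sigma_i^2(\gamma)$ be the variance of $\gamma V^*(Y)$ when $Y\sim P(i,\cdot)$. These are the diagonal entries of the noise covariance in [1].

**(Q4)** There are $\gamma^\circ<1$ and $\sigma\in(0,1]$ such that $\sigma_i^2(\gamma)\ge\sigma^2$ for every pair $i$ and every $\gamma\in[\gamma^\circ,1)$.

### 2.2 The Index of an MDP

One deterministic policy is optimal for all $\gamma$ near $1$ [15]. On that interval each gap is a rational function of $\gamma$, and it is bounded by Lemma 2.1. Each pair therefore has an *order* $o(x,u)\in\{0,1,\dots,\infty\}$ such that, for some $M\ge1$ and $\gamma_{\rm B}<1$,

$$
M^{-1}\beta^{o(x,u)}\le\Delta(x,u)\le M\beta^{o(x,u)},\qquad \gamma_{\rm B}\le\gamma<1. \tag{4}
$$

Here $\beta^\infty=0$. Every state has an action of infinite order. We say that $u$ *keeps* $x$ in a set $E$ if $P_u(x,E)=1$.

**Definition.** Level $j\ge0$ *splits* if there are disjoint nonempty sets $\mathsf X^+,\mathsf X^-\subset\mathsf X$ such that:

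(a) at each $x\in\mathsf X^+$, *every* action of order greater than $j$ keeps $x$ in $\mathsf X^+$;

(b) at each $x\in\mathsf X^-$, *some* action of order greater than $j$ keeps $x$ in $\mathsf X^-$.

The *index* $k$ is the smallest level that splits, and $k=\infty$ if none does. We write $\nu=k/(k+1)$, with $\nu=1$ when $k=\infty$.

In standard terminology, $k$ is the first $j$ for which the MDP restricted to actions of order greater than $j$ is not weakly communicating.

### 2.3 From Bellman Error to Estimation Error

For a given $\gamma$ and disjoint nonempty sets $\mathsf X^\pm$, define the price of leaving $\mathsf X^+$ and the price of staying in $\mathsf X^-$:

$$
\begin{aligned}
a(\mathsf X^+)&=\min\{\Delta(x,u):x\in\mathsf X^+,\ P_u(x,\mathsf X^+)<1\},\\
b(\mathsf X^-)&=\max_{x\in\mathsf X^-}\min\{\Delta(x,u):P_u(x,\mathsf X^-)=1\}.
\end{aligned}
$$

We use $\min\emptyset=\infty$. By (Q1) the first set is nonempty, so $a\le S$. Let

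$$
\Omega_\gamma(\varepsilon)=\max\Big(\{\varepsilon\}\cup\big\{\min\big(a(\mathsf X^+),\varepsilon/\beta\big):\ b(\mathsf X^-)\le\varepsilon\big\}\Big),
$$

where $(\mathsf X^+,\mathsf X^-)$ ranges over pairs of disjoint nonempty sets. This nondecreasing function of $\varepsilon$ measures how much estimation error a small Bellman error can conceal.

**Theorem 2.2.**

(i) There is $K\ge1$, depending only on $P$, such that $\|H-Q^*\|_S\le5K\,\Omega_\gamma(Kr_\gamma(H))$ for all $H$ and $\gamma$.

(ii) For each $\gamma$ and $\varepsilon>0$ there is a set of pairs $I$ such that the optimal Q-function $H$ for the cost $c-2\varepsilon\mathbb 1_I$ satisfies $r_\gamma(H)\le2\varepsilon$ and $\|H-Q^*\|_S\ge\Omega_\gamma(\varepsilon)$.

(iii) We have $\sup_\gamma\Omega_\gamma(\varepsilon)\le C(\varepsilon+\varepsilon^\nu)$ for all $\varepsilon>0$. For each $\gamma^\circ<1$, we have $\sup_{\gamma\ge\gamma^\circ}\Omega_\gamma(\varepsilon)\ge\varepsilon^\nu/C$ for all sufficiently small $\varepsilon$.

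The proof is in Appendix A. Parts (i) and (iii) give the uniform error bound

$$
\|H-Q^*\|_S\le C\big(r_\gamma(H)+r_\gamma(H)^\nu\big). \tag{5}
$$

By (ii) and (iii), the exponent $\nu$ cannot be increased. The quantity $\rho^*$ governs the error only at scales below the smallest gap.

**Lemma 2.3.** Suppose (Q2) and (Q3) hold at $\gamma$, and write $r=r_\gamma(H)$. Then

$$
\|H-Q^*\|_S\le\begin{cases}\kappa r&\text{if }\kappa r\le\Delta_{\min},\\ 3S\kappa r/\Delta_{\min}&\text{otherwise.}\end{cases}
$$

*Proof.* Let $G=(I-\gamma P^*)^{-1}$. The strong Markov property gives $G_{ij}\le G_{jj}$. The nonnegative matrix with entries $G_{jj}-G_{ij}$ has every row sum equal to

$$
\operatorname{trace}G-\beta^{-1}=\sum_{i\ge2}(1-\gamma\lambda_i)^{-1}\le\kappa .
$$

Therefore $\|Ge\|_S\le\kappa\|e\|_S$ for every vector $e$.

Take $e=TH-H$ and $H'=Q^*-Ge$. If $\kappa r\le\Delta_{\min}$, then $\phi^*$ is greedy for $H'$, so $TH'-H'=e$. The map $T-I$ is injective, so $H=H'$. This proves the first case.

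In the second case, Lemma 2.1 gives the bound $S(2+r)$. This is at most $3S\kappa r/\Delta_{\min}$, since $\kappa\ge1\ge\Delta_{\min}$. ∎

## 3 Relative Q-learning

Fix a pmf $\mu$ on pairs and a deterministic initial condition $H^0$. Let $N_n(i)$ count the visits to $i$ at times $0,\dots,n-1$. The asynchronous algorithm of [1] updates only the entry $Z_n$:

$$
H^{n+1}(Z_n)=H^n(Z_n)+\frac g{N_{n+1}(Z_n)}\Big[c(Z_n)+\gamma\underline H^n(X_{n+1})-\delta\langle\mu,H^n\rangle-H^n(Z_n)\Big]. \tag{6}
$$

Its target is $H^*=Q^*-\frac\delta{\beta+\delta}\langle\mu,Q^*\rangle\mathbb 1$. We allow $g$ and $\delta$ to depend on $\gamma$, provided they remain in a compact subset of $(0,\infty)$.

**Theorem 3.1.** The following hold for the algorithm (6).

(i) If $k=\infty$, there is $g_0<\infty$ such that (1) holds whenever $g\ge g_0$.

(ii) Let $\Gamma\subset[0,1)$ be any set on which (Q2) and (Q3) hold and $\inf_\Gamma\Delta_{\min}>0$. Take the parameters of [1], namely $g=(1-\gamma\rho^*)^{-1}$ and $\delta\ge\gamma(1-\rho^*)$. Then the bound in (1) holds for all $n\ge1$ and $\gamma\in\Gamma$.

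(iii) If $k<\infty$ and (Q4) holds, then (1) fails for every choice of $g,\delta,\mu$ and $H^0$.

**Overview of proofs:** For (i) and (ii), a linear error bound makes the ODE exponentially stable, uniformly in $\gamma$. We then compare the algorithm with the ODE over geometrically growing blocks of time. For (iii), we let $\gamma\uparrow1$ and $n\to\infty$ together. The scaled error converges to a diffusion that cannot tend to zero. This part is proved in Appendix C.

### 3.1 Uniform Stability

Let $z_n=H^n-H^*$. The vector field of the ODE for the error is

$$
\bar f(z)=\gamma Pw(z)-z-\delta\langle\mu,z\rangle\mathbb 1,\qquad w(z)(x)=\min_u\{\Delta(x,u)+z(x,u)\}. \tag{7}
$$

It vanishes at the origin and is Lipschitz, uniformly in $\gamma$. Denote its flow by $\Phi_t$.

**Lemma 3.2.** Suppose $\|H-Q^*\|_S\le C_1r_\gamma(H)$ for all $H$ and all $\gamma\in\Gamma$. Then there is $\lambda>0$ such that $\|\Phi_t(z)\|\le Ce^{-\lambda t}\|z\|$ for all $z$, $t\ge0$ and $\gamma\in\Gamma$.

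*Proof.* We use the following result [24, Thm. 1]. If $R$ is a nonexpansive self-map of a convex set of diameter $D$ in a normed space, and $x_{j+1}=(1-s)x_j+sRx_j$ with $0<s<1$, then

$$
\|Rx_j-x_j\|\le D/\sqrt{\pi js(1-s)}.
$$

Apply it to $R(z)=\gamma Pw(z)$ on $\mathbb R^d$ modulo constants, with norm $\|\cdot\|_S$. The ball of radius $\|z\|_S$ about the origin is invariant. With $s=t/j$, the iteration is Euler's scheme for the ODE. Letting $j\to\infty$ gives $\|\Phi_t(z)\|_S\le\|z\|_S$ and

$$
\|\Phi_t(z)\|_S\le C_1r_\gamma\big(Q^*+\Phi_t(z)\big)\le 2C_1\|z\|_S/\sqrt{\pi t}.
$$

The span is thus at least halved on every interval of length $16C_1^2/\pi$.

The entries of $w(z)$ lie between $\min z$ and $\max z$. Hence $m_t=\langle\mu,\Phi_t(z)\rangle$ satisfies $|\dot m_t+(\beta+\delta)m_t|\le\|\Phi_t(z)\|_S$, and it also decays at a uniform exponential rate. Finally, $\|\Phi_t(z)\|\le|m_t|+\|\Phi_t(z)\|_S$. ∎

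### 3.2 Convergence Rate of Relative Q-learning

The next lemma is proved in Appendix B.

**Lemma 3.3.** For each $p\ge2$ and integer $\Lambda\ge2$ there is $C$ such that, for all $\gamma$ and $1\le m\le n\le\Lambda m$,

$$
\big\|z_n-\Phi_{g\log(n/m)}(z_m)\big\|_{L^p}\le C\big(m^{-1/4}\|z_m\|_{L^p}+m^{-1/2}\big).
$$

**Proof of Theorem 3.1 (i) and (ii).** Write $e_m=\|z_m\|_{L^p}$. Suppose that, for some $\eta'>0$ and uniformly over the discount factors considered,

$$
\|\Phi_{g\log s}(z_m)\|_{L^p}\le C_2\big(s^{-\eta'}e_m+m^{-1/2}\big),\qquad s,m\ge1. \tag{8}
$$

We claim that $e_n\le Cn^{-\eta}$ whenever $0<\eta<\eta'$ and $\eta\le\frac12$. Choose $\Lambda$ with $C_2\Lambda^{\eta-\eta'}\le\frac12$. Lemma 3.3 gives

$$
(\Lambda m)^\eta e_{\Lambda m}\le\big(\tfrac12+Cm^{-1/4}\big)m^\eta e_m+C .
$$

Since $e_1$ is uniformly bounded, so is $m^\eta e_m$ along $m=\Lambda^j$. Lemma 3.3 and (8) extend the bound to the intermediate times, which proves the claim.

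For (i), inequality (5) is linear, so Lemma 3.2 applies with $\Gamma=[0,1)$. Put $g_0=1/\lambda$. Then (8) holds with $\eta'=1$, and the claim with $p=2$ and $\eta=\frac12$ is (1).

For (ii), $\kappa$ is bounded on $\Gamma$ because there are finitely many deterministic policies. Lemmas 2.3 and 3.2 and the claim give some $\eta\in(0,\frac12]$, independent of $p$, such that

$$
\|z_n\|_{L^p}\le C_pn^{-\eta}\qquad\text{for every }p\ge2. \tag{9}
$$

For $\|z\|\le\Delta_{\min}/2$ we have $\bar f(z)=Az$, where $A=-(I-\gamma P^*+\delta\mathbb 1\mu^\intercal)$. The eigenvalues of $A$ are $-(\beta+\delta)$ and $-(1-\gamma\lambda_i)$ for $i\ge2$. The matrices $gA$ are thus bounded, with all eigenvalues in $\{\operatorname{Re}\le-1\}$. Schur triangularization gives $\|e^{gAt}\|\le Ce^{-3t/4}$, uniformly on $\Gamma$.

It follows that $\|\Phi_{g\log s}(z)\|\le Cs^{-3/4}\|z\|$ on a fixed ball about the origin. Outside that ball, Lemma 3.2 gives $\|\Phi_t(z)\|\le C\|z\|^{1/(2\eta)}$. By (9), the $L^2$ norm of $\|z_m\|^{1/(2\eta)}$ is at most $Cm^{-1/2}$. So (8) holds with $p=2$ and $\eta'=\frac34$, and the claim completes the proof. ∎

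## 4 Variance-Reduced Relative Q-learning

By (5), the rate (2) follows if the Bellman error can be made $O(n^{-1/2})$, uniformly in $\gamma$ and without logarithmic factors.

### 4.1 Algorithm

Cut the trajectory into consecutive *sweeps*. A sweep ends as soon as it contains a transition from every pair. Let $Y(i)$ be the next state at the first transition from $i$ in the sweep. By the strong Markov property, $Y(i)\sim P(i,\cdot)$ given the history at the start of the sweep. We write $\underline\theta(Y)$ for the vector with entries $\underline\theta(Y(i))$.

Set $L=\lceil2^{13}(3+\log d)\rceil$ and $\Theta_0=0$. Epoch $j=1,2,\dots$ uses the parameters

$$
\gamma_j=\min\{\gamma,1-2^{-j}\},\qquad n_j=L4^j,\qquad\alpha_j=2^{2-j}/L .
$$

1. Set $\theta_0=\Theta_{j-1}$. Let $D_0$ be the average of $c+\gamma_j\underline\theta_0(Y)-\theta_0$ over $n_j$ sweeps.
2. For $t=0,\dots,n_j-1$, take a new sweep and set
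$$
\theta_{t+1}=\theta_t+\alpha_jD_t,\qquad D_{t+1}=(1-\alpha_j)D_t+\gamma_j\big[\underline\theta_{t+1}(Y)-\underline\theta_t(Y)\big].
$$
3. Set $\Theta_j=\theta_{n_j}-\langle\mu,\theta_{n_j}\rangle\mathbb 1$.

The estimate $\widehat H^n$ is the last $\Theta_j$ completed within $n$ transitions. The algorithm stores $O(d)$ numbers and uses $O(1)$ amortized operations per transition. Its parameters depend only on $d$ and $\gamma$.

### 4.2 Convergence Rate

**Theorem 4.1.** Let $B=C_0\tau^3\log(2d)$, where $C_0$ is a universal constant. The following hold for all $n\ge1$.

(i) For every $\gamma$, we have $\mathsf E[r_\gamma(\widehat H^n)^4]\le(B/n)^2$. Hence, for $\eta\in(0,1)$, with probability at least $1-\eta$,
$$
\|\widehat H^n-Q^*\|_S\le5K\,\Omega_\gamma\big(K\eta^{-1/4}\sqrt{B/n}\big).
$$

(ii) $\displaystyle\sup_{\gamma<1}\mathsf E\big[\|\widehat H^n-Q^*\|_S^2\big]\le Cn^{-\nu}$.

(iii) If (Q2) and (Q3) hold at $\gamma$, then
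$$
\mathsf E\big[\|\widehat H^n-Q^*\|_S^2\big]\le\frac{d^2B}{(1-\gamma\rho^*)^2\,n}+\frac{9S^2}{\Delta_{\min}^4}\left(\frac{d^2B}{(1-\gamma\rho^*)^2\,n}\right)^2 .
$$

*Proof.* The moment bound is proved in Appendix D. The rest of (i) follows from Markov's inequality and Theorem 2.2 (i). Part (ii) follows from (5) and Jensen's inequality. For (iii), Lemma 2.3 gives
$$
\|H-Q^*\|_S^2\le\kappa^2r^2+9S^2(\kappa r/\Delta_{\min})^4,
$$
and we take expectations using (i). ∎

### 4.3 Optimality

Let $\mathcal N_n$ be the set of controlled transition matrices $P'$ with $|P'-P|\le P/(2\sqrt n)$ entrywise. The cost, training policy and initial law are held fixed. Define the local minimax risk

$$
\mathcal R_n(\gamma)=\inf_{\widehat H}\ \sup_{P'\in\mathcal N_n}\mathsf E_{P'}\big[\|\widehat H-Q^*_{P'}\|_S^2\big].
$$

The infimum is over all estimators based on $n$ transitions. They may be model-based, and may use $\gamma$, $c$ and the center $P$.

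**Theorem 4.2.** Suppose (Q4) holds.

(i) For all $n\ge1$ and $\gamma\in[\gamma^\circ,1)$, we have $\mathcal R_n(\gamma)\ge C^{-1}\,\Omega_\gamma\big(C^{-1}n^{-1/2}\big)^2$.

(ii) For all sufficiently large $n$,
$$
C^{-1}n^{-\nu}\le\sup_{\gamma<1}\mathcal R_n(\gamma)\le Cn^{-\nu}.
$$
The algorithm of Section 4.1 attains the upper bound.

*Proof.* (i) Put $\varepsilon=\sigma^2/(32S\sqrt n)$ and $\omega=\min\{\Omega_\gamma(\varepsilon),\sigma\}$. Since $\Omega_\gamma(\varepsilon)\le S$, we have $\omega\ge\sigma\Omega_\gamma(\varepsilon)/S$.

Take $I$ from Theorem 2.2 (ii). The optimal Q-function for the cost $c-s\mathbb 1_I$ is continuous in $s$. For some $s\in[0,2\varepsilon]$, this function $H$ therefore satisfies $\|H-Q^*\|_S=\omega$.

We now replace this change of cost by a change of dynamics. Let $\psi_i(y)=\gamma[\underline H(y)-P\underline H(i)]$, and let $v_i$ be its variance under $P(i,\cdot)$. We have $|\psi_i|\le2S$. Also $\sqrt{v_i}\ge\sigma-\omega/2\ge\sigma/2$, because $\|\underline H-V^*\|_S\le\omega$. Define

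$$
P'(i,y)=P(i,y)\big[1-s\mathbb 1_I(i)\psi_i(y)/v_i\big].
$$

The rows sum to one, and the relative change is at most $16S\varepsilon/\sigma^2=1/(2\sqrt n)$. So $P'\in\mathcal N_n$. Moreover $\gamma P'\underline H=\gamma P\underline H-s\mathbb 1_I$, which means that $Q^*_{P'}=H$.

The relative entropy of each row of $P'$ from that of $P$ is at most the $\chi^2$ divergence, hence at most $1/(4n)$. The two laws of the data have relative entropy at most $1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of the two models, any estimator thus has error at least $\omega/2$ with probability at least $1/4$. This gives $\mathcal R_n(\gamma)\ge\omega^2/16$.

(ii) The lower bound follows from (i) and Theorem 2.2 (iii).

For the upper bound, let primes refer to $P'\in\mathcal N_n$. Since $P'\ge P/2$, the times $\tau'$ are uniformly bounded. Also $\|TH-T'H\|_S\le\|H\|_S/\sqrt n$. Lemma 2.1 for $P'$ then gives

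$$
r_\gamma(H)\le C\big(r'_\gamma(H)+n^{-1/2}\big).
$$

Apply this to $H=Q^*_{P'}$, and to $H=\widehat H^n$ using Theorem 4.1 (i) for $P'$. Both have Bellman error $O(n^{-1/2})$ for the model $P$, in $L^2$ under $P'$. By (5), both are within $Cn^{-\nu/2}$ of $Q^*$ in span, in the same sense. The triangle inequality completes the proof. ∎

## 5 Discussion

### 5.1 When is the Index Infinite?

**Proposition 5.1.** If $k<\infty$, some deterministic policy has two recurrent classes with equal average cost. Consequently $k=\infty$ if every policy is unichain. For any $P$ satisfying (Q1), $k=\infty$ for all $c$ outside a finite union of hyperplanes.

*Proof.* Let $\mathsf X^\pm$ split level $k$. Choose a deterministic policy that uses actions of order greater than $k$ and keeps both sets closed. Each set contains a recurrent class. Let $\pi^\pm$ be their invariant pmfs on pairs.

Averaging the identity $c(x,u)=\Delta(x,u)+V^*(x)-\gamma P_uV^*(x)$ gives
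$$
\langle\pi^+-\pi^-,c\rangle=\langle\pi^+-\pi^-,\Delta\rangle+\beta\langle\pi^+-\pi^-,V^*\rangle .
$$
The right side vanishes as $\gamma\uparrow1$, by (4) and Lemma 2.1. So $c$ is orthogonal to the nonzero vector $\pi^+-\pi^-$. For a given $P$ there are only finitely many such vectors. ∎

### 5.2 Every Finite Index Occurs

**Proposition 5.2.** For each integer $k\ge0$ there is a model of index $k$ that satisfies (Q1) and (Q4), and satisfies (Q2) and (Q3) with $\rho^*=0$ for every $\gamma$.

*Proof.* Start with a deterministic model that has two hubs, $1$ and $2$. At each hub, the action *stay* is a self-loop of cost zero. The action *go* starts a path of $k+1$ steps to the other hub.

Step $t=0,\dots,k$ costs $2(-1)^t\binom kt$ on the path from hub $1$, and $-(-1)^t\binom kt$ on the path from hub $2$. The discounted costs of the paths are thus $2\beta^k$ and $-\beta^k$. At intermediate states both actions advance along the path, and the second costs one unit more.

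Consider the policy that stays at $1$, goes at $2$, and takes the cheaper action elsewhere. Its values at the hubs are $0$ and $-\beta^k$. The unused actions have gaps
$$
\Delta(1,\text{go})=(2-\gamma^{k+1})\beta^k,\qquad\Delta(2,\text{stay})=\beta^{k+1},
$$
and gap $1$ at intermediate states. All are positive, so this policy is uniquely optimal for every $\gamma$.

For $j<k$, the actions of order greater than $j$ include a cycle through all states, so level $j$ does not split. Level $k$ splits with $\mathsf X^+=\{1\}$ and $\mathsf X^-=\{2\}$.

Now append to the state a fair $\{0,1\}$ coin, drawn afresh at each step. Add its value to the cost, and rescale the costs affinely into $[0,1]$. The gaps are only rescaled, and the same argument gives index $k$. The coin appears additively in $V^*$, which gives (Q4). Uniformly random actions give (Q1).

Under the optimal policy, the state-action chain reaches its unique invariant law in a bounded number of steps from any pair. Every eigenvalue other than $\lambda_1$ is therefore zero. ∎

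In these models the theorem of [1] applies for every $\gamma$ with $g=\delta=1$, and the asymptotic covariance is uniformly bounded. Yet (1) fails, and the optimal uniform rates are $n^{-1/2},n^{-2/3},\dots$ for $k=1,2,\dots$. For $k=0$, the uniform risk does not tend to zero at all.

The example also explains the exponent. The difference between the hub values can move by order $\beta^k$ while the Bellman error moves by only order $\beta^{k+1}$. This is undetectable when $\beta^{k+1}$ is of order $n^{-1/2}$, and the squared error is then of order $n^{-k/(k+1)}$.

## 6 Conclusions and Future Work

A uniformly bounded asymptotic covariance does not imply a uniform finite-$n$ bound. With nondegenerate noise, relative Q-learning admits the bound (1) exactly when $k=\infty$, and the optimal uniform rate is $n^{-k/(k+1)}$ for every $k$. The lower bounds concern estimation of $Q^*$ up to a constant. They are not lower bounds on the loss of the resulting policy.

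Three questions remain open.

(i) What is the exact uniform rate of the unmodified algorithm (6) when $k<\infty$?

(ii) The constant $K$ in Theorem 2.2 can be exponential in $|\mathsf X|$. Which hitting-time parameter should replace it?

(iii) Is there an analogous index under linear function approximation?

# Appendix

## A The Error Bound

**Proof of Theorem 2.2.** For any $H$, put $e=TH-H$, $z=H-Q^*$ and $w=\underline H-V^*$. Then

$$
z=\gamma Pw-e,\qquad w(x)=\min_u\{\Delta(x,u)+\gamma P_uw(x)-e(x,u)\}. \tag{10}
$$

*Part (i).* Let $\varepsilon=r_\gamma(H)$, which we may take to be positive by (3). Adding a constant to $H$, we may assume $\|e\|\le\varepsilon/2$. Then $\|w\|\le\|z\|\le\varepsilon/(2\beta)$. With $W=\|w\|_S$, we obtain $W\le\varepsilon/\beta$, $\|z\|_S\le W+\varepsilon$, and

$$
\Big|w(x)-\min_u\{\Delta(x,u)+P_uw(x)\}\Big|\le\varepsilon. \tag{11}
$$

Let $p_0$ be the smallest positive entry of $P$, and let $K=\sum_{m=0}^{\ell-1}p_0^{-m}$. We use the following observation twice. Suppose $y\ge0$, $y(x_0)=0$, and $P_uy(x)\le y(x)+s$ for every pair in some collection, where $s\ge0$. Along any possible transition $x\to x'$ from these pairs, $y(x')\le(y(x)+s)/p_0$. A shortest path has at most $\ell-1$ steps. Hence $y\le(K-1)s$ at every state reachable from $x_0$ using these pairs.

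If $W\le4K\varepsilon$, the result follows from $\Omega_\gamma(K\varepsilon)\ge K\varepsilon$. Assume $W>4K\varepsilon$, and put $t=W/(2K)$.

Let $y^+=\max w-w$. By (11), $P_uy^+(x)\le y^+(x)+\Delta(x,u)+\varepsilon$ for every pair. Let $\mathsf X^+$ consist of a maximizer of $w$ and all states reachable from it using actions of gap at most $t$. Then $a(\mathsf X^+)>t$, and $y^+\le(K-1)(t+\varepsilon)$ on $\mathsf X^+$.

Let $y^-=w-\min w$, and let $\phi(x)$ attain the minimum in (11). Then
$$
\Delta(x,\phi(x))+P_{\phi(x)}y^-(x)\le y^-(x)+\varepsilon .
$$
Let $\mathsf X^-$ consist of a minimizer of $w$ and all states reachable from it under $\phi$. Then $y^-\le(K-1)\varepsilon$ on $\mathsf X^-$, and the last display gives $b(\mathsf X^-)\le K\varepsilon$.

The two sets are disjoint, since a common state would give $W=y^++y^-\le K(t+2\varepsilon)<W$. Therefore $\Omega_\gamma(K\varepsilon)\ge\min(t,K\varepsilon/\beta)=t$, and
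$$
\|z\|_S\le2Kt+\varepsilon\le5K\,\Omega_\gamma(K\varepsilon).
$$

*Part (ii).* For the perturbed cost we have $e=2\varepsilon\mathbb 1_I$. If $\Omega_\gamma(\varepsilon)=\varepsilon$, take $I$ to be a single pair and use (3).

Otherwise let $\mathsf X^\pm$ attain the maximum that defines $\Omega_\gamma(\varepsilon)$, and take $I=\mathsf X^-\times\mathsf U$. Using the cheapest staying actions in (10) gives
$$
\max_{\mathsf X^-}w\le\varepsilon+\gamma\max_{\mathsf X^-}w-2\varepsilon .
$$
Hence $\min w\le-\varepsilon/\beta<0$.

Let $x$ minimize $w$ over $\mathsf X^+$, and let $u$ attain the minimum in (10) at $x$. If $u$ keeps $x$ in $\mathsf X^+$, then $w(x)\ge\gamma w(x)$. So $w(x)\ge0$ and $\|w\|_S\ge\varepsilon/\beta$. If it does not, then
$$
w(x)\ge a(\mathsf X^+)+\gamma\min w\ge a(\mathsf X^+)+\min w .
$$
In both cases $\|z\|_S\ge\|w\|_S\ge\Omega_\gamma(\varepsilon)$.

*Part (iii).* For $\gamma<\gamma_{\rm B}$ we have $\Omega_\gamma(\varepsilon)\le\varepsilon/(1-\gamma_{\rm B})$. Let $\gamma\ge\gamma_{\rm B}$, and take disjoint nonempty sets with $b(\mathsf X^-)\le\varepsilon$. Let $j$ be the largest order of an action that can leave $\mathsf X^+$, so that $a(\mathsf X^+)\le M\beta^j$.

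If $j\ge k$, then
$$
\min\big(a(\mathsf X^+),\varepsilon/\beta\big)\le M\min(\beta^k,\varepsilon/\beta)\le M\varepsilon^\nu .
$$

If $j<k$, then $\mathsf X^+$ satisfies condition (a) at level $j$, so $\mathsf X^-$ must violate (b). At some state of $\mathsf X^-$, all staying actions have order at most $j$. Thus $\varepsilon\ge b(\mathsf X^-)\ge\beta^j/M$, and $a(\mathsf X^+)\le M^2\varepsilon$. This proves the upper bound.

The lower bound is immediate when $k=\infty$. Otherwise let $\mathsf X^\pm$ split level $k$. By (4), $a(\mathsf X^+)\ge\beta^k/M$ and $b(\mathsf X^-)\le M\beta^{k+1}$. Choose $\beta=(\varepsilon/M)^{1/(k+1)}$. For small $\varepsilon$ this gives $\gamma\ge\max(\gamma_{\rm B},\gamma^\circ)$ and $\Omega_\gamma(\varepsilon)\ge\beta^k/M\ge\varepsilon^\nu/M^2$. ∎

## B ODE Approximation of Relative Q-learning

**Proof of Lemma 3.3.** With $\circ$ denoting the entrywise product, (6) becomes

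$$
z_{n+1}=z_n+a_n\circ\bar f(z_n)+\xi_{n+1}a_n,\qquad a_n(i)=\frac{g\,\mathbb 1\{Z_n=i\}}{N_{n+1}(Z_n)},
$$

where $\xi_{n+1}=\gamma[\underline H^n(X_{n+1})-P\underline H^n(Z_n)]$. For $\mathcal F_n=\sigma(Z_0,\dots,Z_n)$, the vector $a_n$ is $\mathcal F_n$-measurable and $\xi_{n+1}$ is a martingale difference. Also $|\xi_{n+1}|\le S+2\|z_n\|$.

Each step multiplies $1+\|z_n\|$ by at most $1+C/N_{n+1}(Z_n)$. Since $\sum_{s<n}1/N_{s+1}(Z_s)\le d(1+\log n)$, every sample path satisfies

$$
\|z_n\|\le Cn^C. \tag{12}
$$

This proves the lemma for bounded $m$, so assume that $m$ is large.

Let $\mathcal G_m$ be the event that $|N_n(i)-n\varpi(i)|\le n^{3/4}$ for all $i$ and all $n\ge m$. By Poisson's equation, $N_n(i)-n\varpi(i)$ is a martingale with bounded increments plus a bounded term. Azuma's inequality shows that $\mathsf P(\mathcal G_m^c)$ decays faster than any power of $m$. On $\mathcal G_m$, for $m\le n\le\Lambda m$,

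$$
a_n(i)\le\frac{C_3}m,\qquad\sum_{s=m}^{n-1}a_s(i)=\sum_{v=N_m(i)+1}^{N_n(i)}\frac gv=g\log\frac nm+O(m^{-1/4}). \tag{13}
$$

Define the martingale

$$
W_n=\sum_{s=m}^{n-1}\xi_{s+1}\min(a_s,C_3/m), \tag{14}
$$

where the minimum is entrywise. The truncation has no effect on $\mathcal G_m$.

Let $y_n=\Phi_{g\log(n/m)}(z_m)$ and $h_s=g\log(1+1/s)$. The Lipschitz property of $\bar f$ gives $\|y_s\|\le C\|z_m\|$ and $y_{s+1}-y_s=h_s\bar f(y_s)+O(\|z_m\|/m^2)$. On $\mathcal G_m$, with sums over $m\le s<n$,

$$
z_n-y_n=\sum a_s\circ[\bar f(z_s)-\bar f(y_s)]+\sum(a_s-h_s\mathbb 1)\circ\bar f(y_s)+W_n+O(\|z_m\|/m).
$$

The sequence $\bar f(y_s)$ has size and total variation $O(\|z_m\|)$. Summation by parts and (13) bound the second sum by $Cm^{-1/4}\|z_m\|$. Grönwall's inequality then gives, on $\mathcal G_m$,

$$
\max_n\|z_n-y_n\|\le C\big(m^{-1/4}\|z_m\|+\max_n\|W_n\|\big).
$$

Let $\mathcal E=\max_{m\le n\le\Lambda m}\|z_n-y_n\|_{L^p}$, which is finite by (12). The Burkholder–Davis–Gundy inequality bounds the $L^p$ norm of $\max_n\|W_n\|$ by $Cm^{-1/2}(1+\|z_m\|_{L^p}+\mathcal E)$. By (12), the event $\mathcal G_m^c$ contributes $O(m^{-1/2})$ to $\mathcal E$. Thus

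$$
\mathcal E\le Cm^{-1/4}\|z_m\|_{L^p}+Cm^{-1/2}(1+\mathcal E).
$$

For large $m$, the last $\mathcal E$ can be absorbed into the left side. ∎

## C Failure of the Uniform Bound

**Proof of Theorem 3.1 (iii).** Suppose (1) holds. For each $m$, run the algorithm with $\beta=m^{-1/(2k+1)}$, and define $\zeta^m(t)=\sqrt m\,z_{\lfloor mt\rfloor}$ for $t\ge1$. By (1), the variables $\zeta^m(1)$ are tight. Pass to a subsequence along which they converge in law and $g,\delta,\sigma_i^2$ converge. We keep the same symbols for the limits, all of which are positive.

*The limiting vector field.* By (4), $\sqrt m\,\Delta(x,u)$ tends to $\infty$ if $o(x,u)\le k$, and to $0$ otherwise. The functions $f_m(\zeta)=\sqrt m\,\bar f(\zeta/\sqrt m)$ share a Lipschitz constant. By (7), they converge uniformly on bounded sets to

$$
f_\infty(\zeta)(i)=\sum_yP(i,y)\min_{u:\,o(y,u)>k}\zeta(y,u)-\zeta(i)-\delta\langle\mu,\zeta\rangle .
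$$

*The limiting noise.* Fix $\Lambda$, and consider $\sqrt m\,W_{\lfloor mt\rfloor}$ on $[1,\Lambda]$, with $W$ as in (14). Replace $\xi_{s+1}$ by $\gamma[V^*(X_{s+1})-PV^*(Z_s)]$. The change is a martingale difference bounded by $2\|z_s\|$. By (1) and Doob's inequality, its effect on the scaled process is $O(m^{-1/2})$ in $L^2$, uniformly in $t$.

After this replacement the jumps are $O(m^{-1/2})$. Only one coordinate moves at each step, so the predictable covariation is diagonal. On $\mathcal G_m$, its $i$th entry is

$$
mg^2\sigma_i^2\sum_{v=N_m(i)+1}^{N_{\lfloor mt\rfloor}(i)}v^{-2}\ \longrightarrow\ \frac{g^2\sigma_i^2}{\varpi(i)}\Big(1-\frac1t\Big).
$$

We apply the martingale functional central limit theorem [25, Thm. 7.1.4]. If the jumps have a deterministic bound tending to zero, and the predictable covariation converges in probability to a continuous deterministic function, then the martingales converge weakly to the centered Gaussian process with independent increments and that covariance. Call this limit $W^\infty$.

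The same argument applies conditionally on any $\mathcal F_m$-events with probabilities bounded away from zero. Hence the convergence is joint with that of $\zeta^m(1)$, and the two limits are independent.

*The limiting diffusion.* Let $\zeta(1)$ be the limit of $\zeta^m(1)$, and let $\zeta$ solve

$$
\zeta(t)=\zeta(1)+\int_1^t\frac gsf_\infty(\zeta(s))\,ds+W^\infty(t). \tag{15}
$$

By Skorokhod's representation, we may assume that the initial values, the scaled martingales and the cumulative step-sizes in (13) converge almost surely, uniformly on $[1,\Lambda]$. Since $\zeta$ is continuous, the sums $\sum_{m\le s<\lfloor mt\rfloor}a_s\circ f_m(\zeta(s/m))$ converge uniformly to the integral in (15).

Subtracting (15) from the recursion for $\zeta^m$ and applying Grönwall's inequality on $\mathcal G_m$ shows that $\zeta^m\to\zeta$ uniformly, in probability. As $\Lambda$ is arbitrary, (1) and Fatou's lemma give

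$$
\mathsf E\|\zeta(t)\|^2\le C/t,\qquad t\ge1. \tag{16}
$$

*The contradiction.* Let $\mathsf X^\pm$ split level $k$. Let $I^+$ be the set of pairs of order greater than $k$ with state in $\mathsf X^+$. Let $I^-$ contain, for each state of $\mathsf X^-$, one pair provided by condition (b). Define

$$
\Psi(\zeta)=\min_{I^+}\zeta-\max_{I^-}\zeta .
$$

If $i$ attains the minimum, condition (a) gives $f_\infty(\zeta)(i)\ge-\delta\langle\mu,\zeta\rangle$. If $i$ attains the maximum, condition (b) gives the reverse inequality. So $\Psi$ is nondecreasing along solutions of the noiseless equation. It is also $2$-Lipschitz, vanishes at the origin, and is unbounded above.

Let $\chi_j$ be the supremum of $\|W^\infty(t)-W^\infty(2^j)\|$ over $[2^j,2^{j+1}]$, so that $\mathsf E\chi_j\le C2^{-j/2}$. Comparing (15) with the noiseless equation on this interval gives
$$
\Psi(\zeta(2^{j+1}))\ge\Psi(\zeta(2^j))-C_4\chi_j,
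$$
where $C_4$ does not depend on $j$. The sum $\chi=C_4\sum_{j\ge1}\chi_j$ is finite almost surely and independent of $\zeta(2)$.

On $[1,2]$, equation (15) has Lipschitz drift and nondegenerate additive Gaussian noise. By Girsanov's theorem, $\zeta(2)$ has full support. The event $\{\Psi(\zeta(2))>\chi+1\}$ therefore has positive probability. On this event, $\|\zeta(2^j)\|\ge\frac12$ for every $j\ge1$, which contradicts (16). ∎

## D Bellman Error of the Variance-Reduced Algorithm

**Proof of the moment bound in Theorem 4.1 (i).** Consider a martingale in $\mathbb R^d$ started at zero. Suppose its increments are bounded in maximum norm by numbers $v_t$ known at the start, and put $v^2=\sum v_t^2$. For its final value $\mathcal M$, Azuma's inequality gives $\mathsf P\{\|\mathcal M\|>sv\}\le2de^{-s^2/2}$.

Thus $\|\mathcal M\|^2/(2v^2)$ is stochastically dominated by $\log(2d)$ plus a standard exponential variable. Since $\log2+24^{1/4}<3$, the choice of $L$ gives

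$$
\big\|\,\|\mathcal M\|_S\,\big\|_{L^8}\le v\sqrt{8(3+\log d)}\le v\sqrt L/32. \tag{17}
$$

*One epoch.* Fix $j$, and write $\alpha=\alpha_j$ and $\beta_j=1-\gamma_j\ge2^{-j}$. Condition on the history at the start of the epoch, and put $\hat r=r_{\gamma_j}(\Theta_{j-1})$. The tracking error is
$$
E_t=D_t-(c+\gamma_jP\underline\theta_t-\theta_t).
$$

By (3) and Lemma 2.1, $\|\theta_0\|_S\le S+2^j\hat r$. Applying (17) with $v=\|\theta_0\|_S/\sqrt{n_j}$ gives

$$
\big\|\,\|E_0\|_S\,\big\|_{L^8}\le(\hat r+2^{-j}S)/32 .
$$

The entries of $\underline\theta_{t+1}-\underline\theta_t$ lie between $\alpha\min D_t$ and $\alpha\max D_t$. On every sample path, therefore,
$$
\|D_{t+1}\|_S\le(1-\alpha\beta_j)\|D_t\|_S .
$$
Since $n_j\alpha\beta_j\ge4$, we have $\|D_{n_j}\|_S\le e^{-4}\|D_0\|_S$. Moreover,
$$
E_{t+1}-E_t=\gamma_j\big[(\underline\theta_{t+1}-\underline\theta_t)(Y)-P(\underline\theta_{t+1}-\underline\theta_t)\big]
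$$
is a martingale difference bounded by $\alpha(1-\alpha\beta_j)^t\|D_0\|_S$.

Conditionally on the history at the end of step 1, (17) applies to $E_{n_j}-E_0$ with
$$
v^2\le(\alpha/\beta_j)\|D_0\|_S^2\le4\|D_0\|_S^2/L .
$$
The conditional $L^8$ norm of $\|E_{n_j}-E_0\|_S$ is thus at most $\|D_0\|_S/16$.

Now $r_{\gamma_j}(\Theta_j)=\|D_{n_j}-E_{n_j}\|_S$ and $\|D_0\|_S\le\hat r+\|E_0\|_S$. With $q=e^{-4}+\frac1{16}<0.081$, these estimates give the conditional bound

$$
\|r_{\gamma_j}(\Theta_j)\|_{L^8}\le q\hat r+\frac{1+q}{32}(\hat r+2^{-j}S)\le\frac{\hat r+2^{-j}S}8. \tag{18}
$$

*Changing the discount factor.* If $\gamma'\in[\gamma_j,\gamma]$, then $\gamma'-\gamma_j\le2^{-j}$. Using $\|\Theta_j\|_S\le S+2^jr_{\gamma_j}(\Theta_j)$, we obtain
$$
r_{\gamma'}(\Theta_j)\le r_{\gamma_j}(\Theta_j)+2^{-j}\|\Theta_j\|_S\le2r_{\gamma_j}(\Theta_j)+2^{-j}S .
$$

Let $u_j=\sup_{\gamma'\in[\gamma_j,\gamma]}\|r_{\gamma'}(\Theta_j)\|_{L^8}$, with unconditional norms and $\gamma_0=0$. Then $u_0\le1$, and (18) gives $u_j\le\frac14u_{j-1}+\frac54S2^{-j}$. By induction, $u_j\le3S2^{-j}$.

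*From epochs to transitions.* Given the past, a sweep lasts longer than $s\lceil2\tau\rceil$ steps with probability at most $2^{-s}$, for each integer $s\ge1$. This follows from Markov's inequality and the Markov property. Its length therefore has $L^6$ norm at most a universal constant times $\tau$.

Let $J$ be the number of epochs completed by time $n$. The first $j+1$ epochs use at most $11L4^j$ sweeps. The inequalities of Minkowski and Markov give
$$
\mathsf P\{J=j\}\le\min\{1,(4^j/m)^6\},\qquad m=\frac n{C_5\tau L},
$$
with $C_5$ universal. By Cauchy–Schwarz,

$$
\mathsf E\big[r_\gamma(\widehat H^n)^4\big]\le\sum_{j\ge0}u_j^4\,\mathsf P\{J=j\}^{1/2}\le81S^4\sum_{j\ge0}16^{-j}\min\{1,(4^j/m)^3\}\le\frac{243S^4}{m^2}.
$$

Since $S\le2\tau$ and $L=O(\log(2d))$, the right side is at most $(B/n)^2$ for a universal $C_0$. ∎
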